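# ON THE POLYTOPES WHOSE FACES CAN BE LEFT ALONG A CHOPPED GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *The active set method of Friedlander and Martínez leaves a face of a box along the chopped gradient. This direction depends only on the face and on the component of the gradient orthogonal to it. We determine the polytopes on which a model version of the method converges for every concave function with Lipschitz gradient. With the chopped gradient, they are those whose two-dimensional faces have no acute angle. Equivalently, the projection of a line on the polytope never returns to a face. With the best rule using the same information, they are those in which any two consecutive angles of a two-dimensional face add up to at least π. We also prove that, on any n-dimensional polytope with m facets, a generic shadow vertex path has at most m − n + ρm edges, where ρ is the number of directions of the edges violating the latter condition.*

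Keywords: Optimization; active set methods; chopped gradient; non-revisiting paths.

## 1. INTRODUCTION

We are concerned with the maximization of a smooth concave function on a polytope by active set methods. For boxes, Friedlander and Martínez [5] showed how to abandon a face before its subproblem has been solved, with a guarantee of never coming back. Their exit direction, the chopped gradient, became a standard tool for bound constrained problems (*see* [4, 6]).

The argument of [5] relies on a geometric fact, Lemma 2.2 of that paper. From any point of a face, however close to the boundary of that face, one can advance along the chopped gradient by the length of the shortest side of the box. So the direction can be chosen without looking at the inactive constraints. Methods for general polyhedra, such as [11], use projections on the whole feasible set instead.

In this paper we ask on which polytopes a face can be left in this blind way. The answer depends only on the two-dimensional faces (2-faces).

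- The model algorithm of Section 2, with the chopped gradient, converges for all concave functions with Lipschitz gradient if and only if no 2-face has an acute angle. The optimal uniform steplength is then the length of the shortest edge, in every dimension (Theorem 2.2).
- Some direction depending only on the face and on the orthogonal component of the gradient achieves this convergence if and only if no 2-face has two consecutive angles with sum less than π (Theorem 2.1).

When either condition fails, the corresponding algorithm jams on a concave quadratic.

Each condition turns out to be a non-returning principle for another method. The first holds exactly when projections of lines never return to a face, and it gives at most $2m$ breakpoints on the gradient projection path, where $m$ is the number of facets. Gupta, Mortagy and Pokutta [10] prove linear bounds for the cube and the simplex, report an extension to polytopes whose facet normals have nonpositive inner products, and leave further classes open. The second condition plays the same role for parametric linear programming. Here we obtain a bound valid on every polytope, which counts only the directions of the offending edges (Theorem 3.1).

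The closest geometric work is that of Leung and Reiner [13], on toric varieties. They call a simplicial normal fan *locally convex* if the stars of its rays are convex. They prove that simple polytopes without acute angles have such fans, and that such fans are flag complexes. Adiprasito and Benedetti [1] proved the Hirsch bound for normal flag complexes, and the idea that convex stars give non-revisiting paths is theirs. Together these results bound the undirected diameter of simple polytopes with locally convex fans. Our paths are monotone, and our polytopes need be neither simple nor locally convex. Hersh [12] studies non-revisiting for all monotone paths of a fixed objective, and a similar obstruction in 2-faces appears in her work.

## 2. MAIN RESULTS

### General hypotheses

Let $P\subset\mathbb R^n$ be an $n$-dimensional polytope with $m$ facets. We consider the problem

$$\text{Maximize } f(x)\quad\text{s. t. } x\in P,\tag{2.1}$$

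where $f$ is concave and its gradient $g$ has Lipschitz constant $L>0$ on $P$.

Faces are closed and nonempty, and $P$ is one of them. For a face $F$, we write $\operatorname{ri}F$ for its relative interior, $D_F$ for its diameter, $\operatorname{lin}F$ for the parallel subspace and $F^\perp$ for the orthogonal complement of $\operatorname{lin}F$. A vector $a$ *exposes* $F$ if $F$ is the set of maximizers of $\langle a,\cdot\rangle$ on $P$. Let $T(x)$ be the cone of feasible directions at $x$, and let $\Pi$ be the Euclidean projection on $P$. We use four cones:

- $N_F$, the set of $c$ such that every point of $F$ maximizes $\langle c,\cdot\rangle$ on $P$;
- $S_F$, the set of $c$ such that some point of $F$ does so;
- $K_F$, the intersection of the cones $T(v)$ over the vertices $v$ of $F$;
- $C_F=T(x)\cap F^\perp$, where $x\in\operatorname{ri}F$.

Since $S_F$ is the union of the cones $N_v$ over the vertices of $F$, its polar is $K_F$. Also,

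$$S_F\cap F^\perp=N_F.\tag{2.2}$$

Let $\delta>0$ be the least distance between two disjoint faces. If $w\in K_F$, the outward normal of a facet that meets $F$ has nonpositive inner product with $w$. Hence a ray from $F$ in the direction $w$ can only leave $P$ through a facet disjoint from $F$. Therefore,

$$x+tw\in P\quad\text{if } x\in F,\ w\in K_F,\ t\ge0,\ t\|w\|\le\delta.\tag{2.3}$$

An *exit rule* is a family of continuous maps $w_F:F^\perp\to\mathbb R^n$, one for each face. We have two examples in mind.

- *Chopped rule:* $w_F(c)$ is the projection of $c$ on $C_F$.
- *Edge rule:* a vertex $v_F$ of $F$ is fixed, and $w_F(c)=\sum_e\max\{0,\langle c,e\rangle\}\,e$. The sum runs over the unit directions of the edges at $v_F$ that are not contained in $F$.

On a box, both rules give the chopped gradient of [5]. The following algorithm keeps the leaving test (2.57) of that paper and uses gradient steps inside the faces.

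### Algorithm 2.1

Let $x^k\in\operatorname{ri}F$, let $g_F$ be the projection of $g(x^k)$ on $\operatorname{lin}F$, and put $\sigma=1/(2L)$.

*Step 1:* Set $w=w_F(g(x^k)-g_F)$. Choose $t$ maximizing $t\langle g(x^k),w\rangle-\frac L2t^2\|w\|^2$ subject to $t\ge0$ and $x^k+tw\in P$.

*Step 2:* Test the inequality

$$f(x^k+tw)>f(x^k)+\|g_F\|D_F.\tag{2.4}$$

If it holds, set $x^{k+1}=x^k+tw$.

*Step 3:* Otherwise, set $x^{k+1}=x^k+sg_F$, where $s$ is the largest number in $[0,\sigma]$ for which this point belongs to $P$.

We say that the algorithm is *convergent on $P$* if, for all $f$ and $L$ as above and all $x^0\in P$, every accumulation point of $(x^k)$ solves (2.1). We call an exit rule *safe* if

$$w_F(c)\in K_F\ \text{ and }\ \langle c,w_F(c)\rangle>0\quad\text{for all } F \text{ and all } c\in F^\perp\setminus N_F.\tag{2.5}$$

**LEMMA 2.1:** *If the rule is safe, Algorithm 2.1 is convergent on $P$, and its iterates eventually stay in the relative interior of one face. If the rule is not safe, there are a concave quadratic $f$ and a point $x^0$ for which the iterates converge to a nonoptimal vertex, whatever feasible $t\geq 0$ is chosen at Step 1.*

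*Proof:* Assume (2.5). We follow the argument of [5]. Step 3 increases $f$ by at least $\frac34s\|g_F\|^2$, so $f(x^k)$ is nondecreasing. By concavity, the right-hand side of (2.4) bounds $f$ on $F$. Thus, once (2.4) holds, $F$ is never visited again, and so (2.4) holds only finitely many times.

Afterwards the faces are nested, so eventually $x^k\in\operatorname{ri}F$ for a fixed $F$. Then $s=\sigma$, and therefore $g_F\to0$.

Let $\bar x\in F$ be the limit of a subsequence. Then $\bar c=g(\bar x)\in F^\perp$. Suppose that $\bar c\notin N_F$. Along the subsequence, the directions $w$ tend to $\bar w=w_F(\bar c)$, and they eventually belong to $K_F$ because $N_F$ is closed. Fix $\bar t>0$ such that

$$\bar t\|\bar w\|<\delta,\qquad \eta=\bar t\langle\bar c,\bar w\rangle-\tfrac L2\bar t^{\,2}\|\bar w\|^2>0.$$

By (2.3), $\bar t$ is eventually feasible at Step 1. The function maximized at that step is a lower bound for the increase of $f$, so eventually $f(x^k+tw)-f(x^k)\ge\eta/2$. Since $g_F\to0$, (2.4) holds, which is a contradiction. Hence $g(\bar x)\in N_F$, and $\bar x$ solves (2.1).

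Now assume that (2.5) fails for $F$, $c$ and $w=w_F(c)$. If $\langle c,w\rangle\le0$, let $v$ be any vertex of $F$. Otherwise, let $v$ be a vertex of $F$ with $w\notin T(v)$. Define

$$f(x)=\langle c,x\rangle-\tfrac L2\|\pi_F(x-v)\|^2,$$

where $\pi_F$ is the orthogonal projection on $\operatorname{lin}F$, and $L$ will be chosen below. At $x\in\operatorname{ri}F$ we have $g_F=-L(x-v)$ and $g(x)-g_F=c$. So the exit direction is always $w$. With $r=\|x-v\|\le D_F$, we have

$$f(x+tw)-f(x)\le t\langle c,w\rangle+\tfrac L2rD_F,\qquad \|g_F\|D_F=LrD_F.$$

If $\langle c,w\rangle\le0$, (2.4) fails for every $L$. In the other case, some facet through $v$ has a unit outward normal $a$ with $\langle a,w\rangle>0$, and feasibility gives $t\le r/\langle a,w\rangle$. Then (2.4) fails provided that $LD_F\ge2\langle c,w\rangle/\langle a,w\rangle$. (If $F=\{v\}$, then $t=0$ and any $L$ will do.)

Thus, from any $x^0\in\operatorname{ri}F$, the algorithm generates $x^{k+1}=(x^k+v)/2\in\operatorname{ri}F$, and $x^k\to v$. By (2.2), $g(v)=c\notin N_v$, so $v$ is not optimal. ∎

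It remains to decide when safe rules exist. Let $[p,q]$ be an edge of a 2-face $Q$. Let $e_p$ and $e_q$ be the directions of the other edges of $Q$ issuing from $p$ and $q$, scaled to have the same component orthogonal to $q-p$. If the angles of $Q$ at $p$ and $q$ are $\alpha$ and $\beta$, then

$$e_q-e_p=\kappa\,(q-p),\qquad \kappa=-\frac{\sin(\alpha+\beta)}{\sin\alpha\,\sin\beta}.\tag{2.6}$$

We call $[p,q]$ a *converging edge* if $\alpha+\beta<\pi$, that is $\kappa<0$, for some 2-face $Q$ containing it. This notion is affine invariant.

Let $\rho$ be the number of parallel classes of converging edges. The $\rho$ linear hyperplanes orthogonal to them divide $\mathbb R^n$ into closed convex cones, which we call *regions*. If $\rho=0$, the only region is $\mathbb R^n$.

**LEMMA 2.2:** *For every face $F$ and every region $R$, the set $S_F\cap R$ is convex.*

*Proof:* We may assume that $F\ne P$. Let $a$ expose $F$, and let $h$ be the value of $\langle a,\cdot\rangle$ on $F$. With $u$ and $v$ ranging over vertices, define the continuous function

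$$\tau(c)=\max_{v\notin F}\ \min_{u\in F}\ \frac{\langle c,v-u\rangle}{h-\langle a,v\rangle}.\tag{2.7}$$

(For facets of simple polytopes, a function of this kind is used in [13].) We have $c+ta\in S_F$ if and only if $t\ge\tau(c)$. In particular, $S_F=\{\tau\le0\}$, and it suffices to prove that $\tau$ is convex on $R$.

Let $c_0\in\operatorname{int}R$, and let $E$ be the face exposed by $y=c_0+\tau(c_0)a$. At $c_0$, the quotient in (2.7) equals

$$\tau(c_0)+\frac{\langle y,v-u\rangle}{h-\langle a,v\rangle}.$$

Hence $E$ meets $F$ and is not contained in $F$, and the vertices that attain the extrema in (2.7) are those of $E$. For $c$ near $c_0$, we may therefore restrict (2.7) to the vertices of $E$. There are three possibilities.

(i) $\dim E\ge3$. Then $c_0$ belongs to $E^\perp+\mathbb Ra$, a subspace of codimension at least two. We call such a point exceptional.

(ii) $\dim E\le2$ and $E\cap F$ is a vertex. Near $c_0$, $\tau$ is a maximum of linear forms, so it is convex.

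(iii) $\dim E=2$ and $E\cap F$ is an edge $[p,q]$. Near $c_0$, $\tau(c)$ is the least $t$ for which $c+ta$ attains its maximum over $E$ at $p$ or $q$. Scale $e_p$ and $e_q$ so that $\langle a,e_p\rangle=\langle a,e_q\rangle=-1$. This least $t$ is $\langle c,e_p\rangle$ if $\langle c,q-p\rangle\le0$, and $\langle c,e_q\rangle$ otherwise. By (2.6),

$$\tau(c)=\langle c,e_p\rangle+\kappa\max\{0,\langle c,q-p\rangle\}.$$

Both $y$ and $a$ are orthogonal to $q-p$, and hence so is $c_0$. Since $c_0\in\operatorname{int}R$, the edge $[p,q]$ is not converging. Thus $\kappa\ge0$, and $\tau$ is convex near $c_0$.

It follows that $\tau$ is convex on every segment of $\operatorname{int}R$ without exceptional points. The exceptional points lie in finitely many subspaces of codimension at least two, so every segment of $R$ is a limit of such segments. By continuity, $\tau$ is convex on $R$. ∎

**THEOREM 2.1:** *The following statements are equivalent.*

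(a) *$P$ has no converging edge.*

(b) *$S_F$ is convex for every face $F$.*

(c) *If $F$ is a face and $[v,v']$ is an edge with $v\in F$ and $v'\notin F$, then $v'-v\in K_F$.*

(d) *Algorithm 2.1 with the edge rule is convergent on $P$.*

(e) *Algorithm 2.1 with some exit rule is convergent on $P$.*

*Proof:* By Lemma 2.2, (a) implies (b).

Assume (b), and let $y$ expose $[v,v']$. Then $y\in S_F$. Suppose that $\langle c,v'-v\rangle>0$ for some $c\in S_F$. For small $\varepsilon>0$, the vector $y+\varepsilon c$ exposes $v'$, so it does not belong to $S_F$. This is impossible, since $S_F$ is a convex cone. Hence $v'-v$ belongs to the polar of $S_F$, and (c) holds.

Assume (c). Then the edge rule takes its values in $K_F$. If $c\in F^\perp\setminus N_F$, then $c\notin N_{v_F}$ by (2.2), so some edge direction $e$ at $v_F$ has $\langle c,e\rangle>0$. This edge is not contained in $F$. Therefore $\langle c,w_F(c)\rangle>0$, and (d) follows from Lemma 2.1. Clearly, (d) implies (e).

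Finally, suppose that $F=[p,q]$ is converging in the 2-face $Q$. Let $c_p$ and $c_q$ expose the other edges of $Q$ at $p$ and $q$. Since $\langle c_p,q-p\rangle<0<\langle c_q,q-p\rangle$, we can scale them so that $c=c_p+c_q\in F^\perp$. By (2.6),

$$\langle c,e_p\rangle=\langle c_q,e_p\rangle=-\kappa\langle c_q,q-p\rangle>0.$$

So $c\notin N_F$. But $c_p\in N_p$ and $c_q\in N_q$, so $\langle c,w\rangle\le0$ for all $w\in K_F$. Hence no rule is safe, and (e) fails by Lemma 2.1. ∎

Let us now turn to the chopped rule. We call $P$ *non-acute* if all the angles of its 2-faces are at least $\pi/2$. The faces of such a polytope are non-acute too.

The next lemma collects elementary facts (compare [13], Section 4). We use the classical result that a symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse (*see* [2]).

**LEMMA 2.3:** *Let $v$ be a vertex of a non-acute polytope. Then $v$ lies on exactly $n$ edges, and their directions satisfy $\langle e_i,e_j\rangle\le0$ for $i\ne j$.*

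*Let $F$ be the face spanned at $v$ by the $e_i$ with $i\in I$. For $j\notin I$, let $\hat e_j$ be the projection of $e_j$ on $F^\perp$. Then the $\hat e_j$ generate $C_F$, belong to $T(v)$, and have pairwise nonpositive inner products.*

*Proof:* Consider a bounded cross-section of $T(v)$. Its vertices are the edge directions at $v$, and its edges correspond to the 2-faces through $v$. The vertices of a polytope at which a linear form is positive induce a connected subgraph. For the form $\langle e_i,\cdot\rangle$, this subgraph contains $e_i$ and none of its neighbours. So it consists of $e_i$ alone, and $\langle e_i,e_j\rangle\le0$ for all $j\neq i$.

A linear dependence among the $e_i$ would express one vector $z$ as two positive combinations with disjoint supports, not both empty. Then $\|z\|^2\le0$. This is impossible, because the $e_i$ lie in an open half-space. Thus there are exactly $n$ of them.

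Let $M$ be their Gram matrix. Since $M_{II}^{-1}\ge0$ and $M_{Ij}\le0$, we have

$$\hat e_j=e_j-\sum_{i\in I}(M_{II}^{-1}M_{Ij})_i\,e_i\in T(v),$$

$$\langle\hat e_j,\hat e_k\rangle=M_{jk}-M_{jI}M_{II}^{-1}M_{Ik}\le0\qquad(j\ne k).$$

Finally, $T(x)=T(v)+\operatorname{lin}F$ for $x\in\operatorname{ri}F$, so $C_F$ is the projection of $T(v)$ on $F^\perp$. ∎

**LEMMA 2.4:** *In a non-acute polytope, $\delta$ equals the length $\ell$ of the shortest edge.*

*Proof:* Clearly $\delta\le\ell$. We prove the opposite inequality by induction on $n$, the case $n=1$ being trivial.

Call $(p,q)$ a closest pair if $p$ and $q$ lie in disjoint faces and $\|q-p\|=\delta$. If some closest pair lies in a proper face, the inductive hypothesis gives $\delta\ge\ell$. Let us assume that none does, and derive a contradiction.

Take any closest pair, and let $F$ and $G$ be the faces with $p\in\operatorname{ri}F$ and $q\in\operatorname{ri}G$. They are disjoint. By minimality, $w=q-p$ is orthogonal to both, so $w\in C_F$. Since $w\neq0$, some generator $\hat e_j$ of $C_F$ has $\langle w,\hat e_j\rangle>0$.

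Let $F'$ be the face spanned by $F$ and $e_j$, so that $\dim F'=\dim F+1$. For small $\varepsilon>0$, the point $p+\varepsilon\hat e_j$ belongs to $F'$ and is closer to $q$ than $p$ is. Hence $H=F'\cap G$ is nonempty.

Let $u$ be a vertex of $H$, and let $p'$ and $q'$ be the projections of $p-u$ and $q-u$ on $H^\perp$. Apply Lemma 2.3 to $H$ at $u$. The edges at $u$ common to $F'$ and $G$ are those of $H$. So $p'$ and $q'$ are nonnegative combinations of disjoint sets of generators of $C_H$, and $\langle p',q'\rangle\le0$. Moreover $q'\in\operatorname{lin}G$, and therefore

$$0=\langle w,q'\rangle=\|q'\|^2-\langle p',q'\rangle\ge\|q'\|^2.$$

Thus $q\in H\subset F'$. Since $F'$ contains both $p$ and $q$, our assumption gives $F'=P$. So $F$ is a facet, and by symmetry $G$ is a facet too.

These two facets are parallel, being orthogonal to $w$. Since $n\ge2$, we can translate $p$ and $q$ by a common vector of $\operatorname{lin}F$ until one of them first reaches the relative boundary of its facet. This gives a closest pair with a point that is not in the relative interior of a facet, contrary to what we have just proved. ∎

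We shall need the Tietze–Nakajima theorem [15]: a closed connected set $X\subset\mathbb R^n$ is convex if each of its points has a neighbourhood $U$ such that $X\cap U$ is convex.

**THEOREM 2.2:** *The following statements are equivalent.*

(a) *$P$ is non-acute.*

(b) *There is $\bar\alpha>0$ such that $x+\bar\alpha w\in P$ for every face $F$, every $x\in F$ and every unit vector $w\in C_F$.*

(c) *Algorithm 2.1 with the chopped rule is convergent on $P$.*

(d) *$\Pi^{-1}(F)$ is convex for every face $F$.*

*When they hold, the largest $\bar\alpha$ in* (b) *is the length of the shortest edge.*

*Proof:* By (2.3), statement (b) is equivalent to

$$C_F\subset K_F\quad\text{for every face } F.\tag{2.8}$$

For $c\in F^\perp$, the projection $w$ of $c$ on $C_F$ satisfies $\langle c,w\rangle=\|w\|^2$, and it vanishes exactly when $c\in N_F$. Also, each element of $C_F$ is its own projection. So (2.8) says precisely that the chopped rule is safe. By Lemma 2.1, (b) and (c) are equivalent.

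Assume (a). Lemma 2.3, applied at every vertex of $F$, gives (2.8). By (2.3) and Lemma 2.4, (b) holds with $\bar\alpha=\ell$. Starting from an endpoint of a shortest edge, we see that no larger value is possible.

Let us show that (a) also implies (d). The set $\Pi^{-1}(F)$ is closed. It is connected, since it contains $F$ and the segment from each of its points $z$ to $\Pi(z)$.

Fix $z_0\in\Pi^{-1}(F)$, and let $v$ be a vertex of the smallest face containing $\Pi(z_0)$. Then $v\in F$, and $P$ coincides with $v+T(v)$ near $\Pi(z_0)$. Hence, for $z$ near $z_0$, $\Pi(z)$ is the projection of $z$ on $v+T(v)$. In the notation of Lemma 2.3, it equals $v+\sum_i\lambda_i(z)e_i$, where

$$\lambda\ge0,\qquad M\lambda\ge b(z),\qquad b_i(z)=\langle z-v,e_i\rangle,\tag{2.9}$$

with $(M\lambda)_i=b_i(z)$ for $i$ in the support $J$ of $\lambda$.

We now use the least element argument of [3]. If $\mu$ is any solution of the inequalities (2.9), then

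$$M_{JJ}\lambda_J=b_J(z)\le(M\mu)_J\le M_{JJ}\mu_J,$$

and so $\lambda\le\mu$. Taking for $\mu$ a convex combination of $\lambda(z')$ and $\lambda(z'')$, we see that each $\lambda_i$ is a convex function of $z$. Near $z_0$, the set $\Pi^{-1}(F)$ is given by $\lambda_j(z)\le0$ for $j\notin I$. It is therefore locally convex, and (d) follows from the Tietze–Nakajima theorem.

Finally, suppose that a 2-face $Q$ has an acute angle at $v$, between the unit edge directions $e_1$ and $e_2$. Put $\gamma=\langle e_1,e_2\rangle\in(0,1)$, and let $F$ be the edge along $e_1$. The vector $e_2-\gamma e_1$ belongs to $C_F$ but not to $T(v)$. So (2.8) fails, and (b) fails with it.

Let $a$ expose $Q$. For small $\varepsilon>0$, put

$$z_1=v+a+\varepsilon e_1,\qquad z_2=v+a+\varepsilon(\gamma e_2-e_1).$$

Then $\Pi(z_1)=v+\varepsilon e_1\in F$. The vector $\gamma e_2-e_1$ has nonpositive inner product with $e_1$ and $e_2$, and $a$ has negative inner product with the other edge directions at $v$. Hence $\Pi(z_2)=v\in F$. However, the midpoint of $z_1$ and $z_2$ projects to $v+\frac12\varepsilon\gamma e_2\notin F$. So (d) fails too. ∎

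*Remarks:* (1) Lemma 2.1 of [5] states that a maximizer on a closed face solves the whole problem if its chopped gradient vanishes. Lemma 2.2 of [5] is statement (b) above. These two properties hold together only on rectangular boxes.

Indeed, (b) excludes acute angles. Suppose that a 2-face has an obtuse angle at $v$, between $e_1$ and $e_2$, and take $f(x)=-\langle e_1,x\rangle$. Then $v$ maximizes $f$ on the edge along $e_1$, and the chopped gradient for that edge is zero, but $f$ increases along $e_2$. So all 2-faces must be rectangles. By Lemma 2.3, the same $n$ orthogonal edge directions then occur, up to sign, at adjacent vertices, and hence at all vertices. Thus $P$ is a box.

(2) The two theorems describe different classes. A non-rectangular parallelogram satisfies the conditions of Theorem 2.1, but not those of Theorem 2.2. A triangle satisfies neither.

## 3. APPLICATION TO LINEAR PROGRAMMING AND GRADIENT PROJECTION

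Let us first consider the maximization of $\langle c,x\rangle$ on $P$, starting from a vertex $u$. The shadow vertex method [7] chooses $c_0\in\operatorname{int}N_u$ and follows the maximizers of

$$c(t)=(1-t)c_0+tc,\qquad 0\le t<1.$$

We call $c_0$ *generic* if it is orthogonal to no edge and lies outside $E^\perp+\mathbb Rc$ for every face $E$ with $\dim E\ge2$. This excludes only finitely many proper subspaces.

Shadow vertex paths can be exponentially long [9]. Moreover, the monotone Hirsch bound $m-n$ is false in general, even for the best monotone path [16]. The next theorem shows that converging edges account for both phenomena.

**THEOREM 3.1:** *Let $P$ be any $n$-dimensional polytope with $m$ facets and $\rho$ parallel classes of converging edges. For all $u$ and $c$, and every generic $c_0$, the shadow vertex path strictly increases $\langle c,\cdot\rangle$, ends at a maximizer, and has at most*

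$$m-n+\rho m\tag{3.1}$$

*edges. If $\rho=0$, it never returns to a facet that it has left, and $P$ satisfies the monotone Hirsch bound.*

*Proof:* By genericity, $c(t)$ exposes a vertex except at finitely many values of $t$, where it exposes an edge. At such a value the maximizer passes from $v$ to an adjacent vertex $v'$, and the affine function $\langle c(t),v'-v\rangle$ changes from negative to positive. Hence $\langle c,v'-v\rangle>0$. Letting $t\to1$, we see that the last vertex is optimal.

The $\rho$ hyperplanes divide the segment into at most $\rho+1$ pieces, each contained in a region. Let $G$ be a facet. By Lemma 2.2, the set $\{t\mid c(t)\in S_G\}$ is a union of at most $\rho+1$ intervals. So the vertices of the path that belong to $G$ form at most $\rho+1$ runs of consecutive vertices.

Therefore the path leaves $G$ at most $\rho+1$ times, and at most $\rho$ times if $G$ contains the last vertex. At least $n$ facets contain that vertex, and each edge of the path leaves some facet. Thus there are at most $(\rho+1)m-n$ edges. ∎

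The familiar bound on the length of a shadow path is the number of all edge directions. In (3.1) only the converging ones are counted, and there may be none. Here are some polytopes with $\rho=0$.

- Non-acute polytopes, and polytopes with centrally symmetric 2-faces. The latter need not be simple.
- Minkowski sums of polytopes with $\rho=0$. A face of the sum is a sum $F+F'$ of faces, and $S_{F+F'}=S_F\cap S_{F'}$, so Theorem 2.1(b) applies.
- The associahedra obtained as secondary polytopes of convex polygons [8]. A face is a set of noncrossing diagonals. Up to sign, $S_F$ consists of the liftings of the polygon for which each of these diagonals lies on the lower hull. For one diagonal, this means that some affine function is nowhere above the lifted vertices and agrees with them at both ends, which is a convex condition.

We now consider the path searched by gradient projection methods.

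**THEOREM 3.2:** *If $P$ is non-acute, then for all $x,d\in\mathbb R^n$ the curve $t\mapsto\Pi(x+td)$, $t\in\mathbb R$, never returns to a face that it has left, and it has at most $2m$ breakpoints. On every other polytope, the projection of some line leaves a face and returns to it.*

*Proof:* Both assertions about returns restate the equivalence of (a) and (d) in Theorem 2.2.

If $P$ is non-acute, each facet is active on a closed interval of values of $t$, possibly empty. These intervals have at most $2m$ endpoints. On each open interval between them, the curve stays in the relative interior of one face. There it coincides with the orthogonal projection of $x+td$ on the affine hull of that face, which is affine in $t$. ∎

Non-acute polytopes include boxes, permutohedra, and products of polygons without acute angles. They also include some polytopes with $O(n)$ facets obtained by cutting a cube. Choose disjoint pairs of nonparallel facets of $[0,1]^n$, and require the two slacks in each pair to add up to at least $\varepsilon$, where $0<\varepsilon<1/2$. Every vertex cone of the result is an orthogonal product of rays and plane angles of $3\pi/4$.

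The hypothesis of Theorem 3.2 cannot be weakened to $\rho=0$ if a polynomial bound is wanted. The dual of the exponentially long Lasso path of Mairal and Yu [14] is the projection of a ray on a parallelotope.

## 4. FINAL REMARKS

Friedlander and Martínez close [5] by asking how their approach is related to gradient projection. Theorem 2.2 gives one exact relation. The chopped gradient admits a uniform feasible step on precisely those polytopes where projected lines never return to a face.

Our negative results concern Algorithm 2.1 and rules that see only the face and the orthogonal component of the gradient. They do not apply to directions that use the position of the iterate within its face. Likewise, Theorem 3.1 concerns shadow vertex paths, and says nothing about other pivot rules.

We do not know whether the term $\rho m$ in (3.1) has the right order, or whether the breakpoints of the projection path admit a comparable bound on polytopes with few acute angles.
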